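\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title[Control of the thin film equation without state constraint]{Control of the thin film equation without state constraint: Exact reachability at uniformly bounded cost for mobility exponents $5/2\le\beta<4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-dimensional thin film equation $y_t=-(y^\beta y_{xxx})_x+u_x$ with control cost $\|u_x\|_{L^2(L^2)}^2$. Under a state constraint $y\geq C_0>0$, controls of bounded cost reach only a bounded subset of $H^2$. We ask what they reach if the film merely has to stay positive. For $5/2\le\beta<4$, which includes the no-slip case, one ball of controls steers a given positive film, in a given time, exactly to every positive $H^2$ profile which has the same mass and meets the boundary condition. For $\beta<7/2$ the proof uses a recent positivity theorem of Hilder and Jansen. For all $\beta\geq5/2$, a large enough ball reaches a set which is unbounded in every $L^r$, $r>1$. For $1<\beta\le23/10$, which includes Navier slip, every ball reaches only a relatively compact set of continuous functions.
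\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=(0,1)$, $T>0$, $\Omega_T=(0,T)\times\Omega$, and $\beta>1$. Klein and Prohl \cite{KP} steer the height $y$ of a thin film by a control $u\in L^2(H^1_0)$ in the equation
\begin{equation}\label{eq:tf}
y_t=-(y^\beta y_{xxx})_x+u_x\quad\text{in }\Omega_T,\qquad y_x=y_{xxx}=0\quad\text{at }x=0,1 .
\end{equation}
The mass is conserved. By scaling we have normalized the interval and the coefficient of the mobility, and we also take the mass to be one. The set of \emph{profiles} is then
\[
\cP:=\Big\{z\in H^2(\Omega):\ z_x(0)=z_x(1)=0,\ \min z>0,\ \int_\Omega z\dd x=1\Big\}.
\]
A \emph{state} is a solution $y\in X_T:=L^2(H^4)\cap H^1(L^2)\subset C([0,T];H^2)$ of \eqref{eq:tf}, for some $u\in L^2(H^1_0)$, with $y(t)\in\cP$ for all $t$. Its \emph{cost} is $\|u_x\|_{L^2(\Omega_T)}^2$, the control term in the functional of \cite{KP}. This work is about the following question.

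\begin{prob}\label{prob}
Let $y_0\in\cP$ and $K>0$. Describe the set
\[
\cR_T(y_0,K):=\big\{y(T):\ y\text{ is a state with }y(0)=y_0\text{ and cost at most }K\big\}.
\]
\end{prob}

The optimization problem in \cite{KP} contains the state constraint $y\geq C_0>0$, which keeps \eqref{eq:tf} uniformly parabolic. Under this constraint, states of bounded cost are bounded in $L^\infty(H^2)$ \cite[Lemma~2.5]{KP}, so rough targets are expensive. Klein and Prohl mention an alternative, namely to drop the constraint and admit those controls for which a solution exists. They set it aside because they have no description of these controls, and because there might be too few of them to reach a desired profile. Problem~\ref{prob} examines this alternative. Each single profile is reached by \emph{some} control, since one may choose a path and read off $u$. The issue is how the cost depends on the target.

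The answer depends on $\beta$. For every $y_0\in\cP$ and $T>0$ we prove the following.
\begin{itemize}
\item If $5/2\le\beta<4$, then $\cR_T(y_0,K)=\cP$ for some finite $K$ (Theorem~\ref{thm:main}). One budget suffices for all profiles, however oscillatory or concentrated they are.
\item If $\beta\geq5/2$, then for some finite $K$ the set $\cR_T(y_0,K)$ is unbounded in every $L^r(\Omega)$, $r>1$. If the final time is free, this budget reaches a weakly dense set of probability measures (Theorem~\ref{thm:all}).
\item If $1<\beta\le23/10$, then for every $K$ the set $\bigcup_{T>0}\cR_T(y_0,K)$ is relatively compact in $C(\overline\Omega)$ (Theorem~\ref{thm:rigid}).
\end{itemize}
Thus the no-slip model $\beta=3$, which is the one simulated in \cite{KP}, and the Navier slip model $\beta=2$ behave in opposite ways. The second statement covers the range $\beta\geq4$ of the existence theory in \cite{KP}. It shows that for general budgets no $L^r$ estimate with $r>1$ is uniform in $C_0$. We leave open whether the first statement holds for $\beta\geq4$, and we have no result for $23/10<\beta<5/2$.

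The exponent $5/2$ has a simple origin. A parabolic drop is a steady state except at its two corners. If a corner is rounded off at height $h$, then holding it in place costs about $h^{2\beta-5}$ per unit time. For $\beta>5/2$, and by a logarithmic gain also for $\beta=5/2$, contact points can therefore be held at almost no cost. The proof of Theorem~\ref{thm:main} exploits this in three stages.
\begin{itemize}
\item The film is split into $k$ drops of equal mass, at a cost which is bounded independently of $k$ (Lemma~\ref{lem:split}).
\item The drops are moved until their density matches the target. A slightly asymmetric drop is driven by its own surface tension, so the cost of this stage tends to zero as $k\to\infty$ (Lemma~\ref{lem:move}).
\item The control is switched off. The drops merge before mass can travel a macroscopic distance, and a small correction leads exactly to the target (Lemma~\ref{lem:release}).
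\end{itemize}

The last stage needs that the uncontrolled film does not rupture. This is due to Bernis and Friedman \cite{BF} for $\beta\geq4$, and is shown in \cite{BBD,BBDK} for $\beta\geq7/2$. For $5/2\le\beta<7/2$ we rely on a computer-assisted theorem from the preprint \cite{HJ} by Hilder and Jansen. Theorems~\ref{thm:all} and~\ref{thm:rigid} do not use these results.

Several tools are borrowed. The entropies in section~\ref{sec:state} come from \cite{BBD,BBDK,BP}, and their localization follows Bernis \cite{B}. Smoothing estimates in terms of the mass alone were used for $\beta<3$ by Dal Passo and Garcke \cite{DG}. Steering along steady states is an idea of Coron and Tr\'elat \cite{CT}, and expansions around a parabolic drop are classical in the theory of wetting, see e.g.~\cite{G}. The functional in section~\ref{sec:rigid} belongs to a family introduced by Laugesen \cite{L}, and we integrate by parts in the manner of \cite{JM,L}.

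The closest earlier work is \cite{KP}. Optimal controls for related film and droplet models are computed in \cite{AKKZ,AK}, and global controllability of the nondegenerate Cahn--Hilliard equation is studied in \cite{HMT}. Without control and for $\beta\geq3$, the contact points of solutions obtained from a vanishing precursor layer do not move at all \cite{BBD,KRV}. We know of no earlier bound on the control cost for \eqref{eq:tf} which is uniform in the target.

We use the following notation. Functions on $\Omega$ are identified with their even, $2$-periodic extensions, and $\cP^\infty$ is the set of profiles whose extension is smooth. The symbol $\|\cdot\|$ is the $L^2$ norm on $\Omega$ or $\Omega_T$, and $c,C$ are positive constants which may change from line to line. Let $\cN(y):=(y^\beta y_{xxx})_x$. Any $y\in X_T$ with values in $\cP$ which satisfies the boundary conditions is a state: the function $y_t+\cN(y)\in L^2(\Omega_T)$ has zero mean in $x$, so it equals $u_x$ for some $u\in L^2(H^1_0)$. We write $W_T(z_0,z_1)$ for the infimum of the costs of all states with $y(0)=z_0$ and $y(T)=z_1$. Concatenation gives
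\begin{equation}\label{eq:tri}
W_{T+T'}(z_0,z_2)\le W_T(z_0,z_1)+W_{T'}(z_1,z_2).
\end{equation}

\section{The state equation}\label{sec:state}

This section shows that a finely oscillating film can be steered cheaply to its local average.

\subsection{Short connections}

\begin{lemma}\label{lem:short}
Let $\beta>1$, $\tau>0$, and $z\in\cP$.
\begin{enumerate}
\item $W_\tau(z,1)<\infty$.
\item There exist $\tau'\in(0,\tau)$ and $\hat z\in\cP^\infty$ with $W_{\tau'}(\hat z,z)\le1$.
\item If $z\in\cP^\infty$, and $z_k\in\cP$ converges to $z$ weakly in $H^2$, then
\[\limsup_{k\to\infty}W_\tau(z_k,z)\le\tau\|\cN(z)\|^2.\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $v(t)=e^{-t\partial_x^4}z$ belongs to $X_\tau$, and $v(t)\in\cP^\infty$ for small $t>0$. For (1), follow $v$ for a short time and then interpolate linearly to $1$. For (2), take $y(t)=v(\tau'-t)$. Its cost $\int_0^{\tau'}\|\cN(v)-v_t\|^2\dd t$ tends to zero with $\tau'$.

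For (3), let $w_k$ be the periodic solution of $w_t+(z^\beta w_{xxx})_x=0$ with $w(0)=z_k-z$. This linear equation is uniformly parabolic with smooth coefficients, and it preserves evenness and the mean. Hence $w_k\rightharpoonup0$ in $X_\tau$, and $w_k\to0$ in $C([0,\tau];C^1)$ by compact embedding. With $\chi=1-t/\tau$, the function $y_k=z+\chi w_k$ is a state from $z_k$ to $z$ for large $k$, and
\[
y_{k,t}+\cN(y_k)=-\frac{w_k}\tau+(y_k^\beta z_{xxx})_x+\chi\big([y_k^\beta-z^\beta]w_{k,xxx}\big)_x\to\cN(z)\quad\text{in }L^2(\Omega_\tau).\qedhere
\]
\end{proof}

\subsection{Local estimates without control}

We quote the positivity result; see \cite[Theorems 2.3 and 3.2, Remarks 2.4 and 2.5]{HJ}, and \cite{BBD,BBDK} for $\beta\geq7/2$.

\begin{thm}\label{thm:pos}
Let $\beta\geq87/38$. For every strictly positive periodic initial datum of class $H^1$, the equation $y_t+\cN(y)=0$ has a unique periodic, strictly positive classical solution for all $t>0$.
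\end{thm}

Even data give even solutions by uniqueness. By local parabolic theory, smooth data give solutions which are smooth up to $t=0$.

For the rest of this section let $5/2\le\beta<4$. We fix $\gamma$ with
\begin{equation}\label{eq:gamma}
\max\{0,\beta-3\}<\gamma<\min\{1,\beta-2\},\qquad\text{and put}\quad s:=\beta-2-\gamma\in(0,1).
\end{equation}
The entropy density, the flux, and the dissipation density are
\[
G(y):=\frac{y^{-s}}{s(s+1)},\qquad j:=y^\beta y_{xxx},\qquad d:=y^\gamma y_{xx}^2+y^{\gamma-2}y_x^4 .
\]
Young's inequality gives, for every $\ve>0$,
\begin{equation}\label{eq:young}
y^\gamma|y_xy_{xx}|+y^{\gamma-1}|y_x|^3+y^{\gamma+1}|y_{xx}|\le\ve d+C(\ve)y^{\gamma+2}.
\end{equation}
We localize with the weights $\psi(x)=\exp(-\sqrt{1+(x-x_0)^2})$, $x_0\in\R$. They satisfy $|\psi'|+|\psi''|\le C\psi$. For $f\geq0$, the integral $\int_\R\psi f$ is comparable to $\sum_{i\in\mathbb Z}e^{-|i|}\int_{x_0+i}^{x_0+i+1}f$. We use this to pass between weighted integrals and integrals over unit intervals.

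\begin{lemma}\label{lem:weighted}
Let $y$ be a smooth, positive, periodic solution of $y_t+j_x=0$. Then
\begin{align}
\frac{\mathrm d}{\mathrm dt}\int_\R\psi G(y)+c\int_\R\psi d&\le C\int_\R\psi y^{\gamma+2},\label{eq:ent}\\
\frac{\mathrm d}{\mathrm dt}\int_\R\psi y_x^2+\int_\R\psi y^\beta y_{xxx}^2&\le C\int_\R\psi y^{\beta-\gamma}(d+y^{\gamma+2}),\label{eq:en}
\end{align}
where $c,C$ depend only on $\beta$ and $\gamma$. If $y$ is even and $2$-periodic, then also
\begin{equation}\label{eq:glob}
\frac{\mathrm d}{\mathrm dt}\int_\Omega G(y)+c\int_\Omega d\le0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $G''(y)=y^{\gamma-\beta}$, integration by parts yields
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\int\psi G(y)&=\int y_{xxx}\Big(\psi y^\gamma y_x-\frac{\psi'y^{\gamma+1}}{s+1}\Big)\\
&=-\int\psi\Big(y^\gamma y_{xx}^2+\frac{\gamma(1-\gamma)}3y^{\gamma-2}y_x^4\Big)\\
&\quad+\int\Big(\frac\gamma3\psi'y^{\gamma-1}y_x^3+\frac{\gamma-s}{s+1}\psi'y^\gamma y_xy_{xx}+\frac{\psi''y^{\gamma+1}y_{xx}}{s+1}\Big).
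\end{align*}
Now \eqref{eq:ent} follows from \eqref{eq:young}. The same calculation with $\psi=1$ on one period gives \eqref{eq:glob}. Finally,
\[
\frac{\mathrm d}{\mathrm dt}\int\psi y_x^2=-2\int y^\beta y_{xxx}\big(\psi y_{xxx}+2\psi'y_{xx}+\psi''y_x\big).
\]
Young's inequality and $y^\gamma(y_{xx}^2+y_x^2)\le d+y^{\gamma+2}$ lead to \eqref{eq:en}.
\end{proof}

The next lemma makes no assumption on the initial energy, and its constants do not depend on the period. This allows us to apply it on many scales.

\begin{lemma}\label{lem:local}
For every $M_0>0$ there exist $\tau_*\in(0,1]$ and $C$, depending only on $\beta,\gamma,M_0$, with the following property. Let $y$ be a smooth, positive, periodic solution of $y_t+j_x=0$ on $[0,1]\times\R$ such that $\int_I(y(0)+y(0)^{-s})\le M_0$ for all intervals $I$ of length one. Then, for all such $I$,
\[
\|y(\tau_*)\|_{L^\infty}+\int_Iy(\tau_*)^{-s}+\int_0^{\tau_*}\!\!\int_I|j|\le C .
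\]
\end{lemma}
\begin{proof}
We have $\sup_{x_0}\int\psi y(0)\le M_1$ for some $M_1=M_1(M_0)$. Let $t_*\in(0,1]$ be maximal such that $\sup_{x_0}\int\psi y(t)\le2M_1$ on $[0,t_*]$. Then $\int_Iy(t)\le M=M(M_0)$ for all unit intervals $I$. In Steps 1--3 we assume $t\le t_*$.

{\em Step 1:} Let $Y_I=\max_Iy$, $D_I=1+\int_Id$, and $\mu=3/(\gamma+5)$. We claim
\begin{equation}\label{eq:interp}
Y_I^{\gamma+5}\le CD_I,\qquad Y_I^3\le C\Big(1+\int_Iy_x^2\Big),\qquad\int_Iy_x^2\le CD_I^\mu .
\end{equation}
The first two bounds are trivial if $Y_I\le2M$. Otherwise there is an interval $J\subset I$ on which $y\geq Y_I/2$ and on which $y$ takes both values $Y_I/2$ and $Y_I$. Its length is at most $2M/Y_I$. H\"older's inequality on $J$, applied to $(y^{(\gamma+2)/4})_x$ and to $y_x$, gives $Y_I^{\gamma+2}\le C|J|^3D_I$ and $Y_I^2\le4|J|\int_Iy_x^2$. This proves the first two bounds. The third follows from $(\int_Iy_x^2)^2\le D_I\int_Iy^{2-\gamma}\le MD_IY_I^{1-\gamma}$.

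{\em Step 2:} By \eqref{eq:interp}, $\int_Iy^{\gamma+2}\le MY_I^{\gamma+1}\le\ve D_I+C(\ve)$. So the right-hand side of \eqref{eq:ent} can be absorbed up to a constant, and
\begin{equation}\label{eq:locent}
\int_Iy(t)^{-s}+\int_0^{t}D_I\le C .
\end{equation}

{\em Step 3:} Let $\Lambda=\sup_{t\le t_*}\sup_It^\mu(1+\int_Iy_x(t)^2)$, which is finite since $y$ is smooth. By \eqref{eq:gamma} we have $\theta:=(\beta-\gamma)/3<1$. For $t'\le t\le 1$, \eqref{eq:interp} gives
\[
t'\|y(t')\|_{L^\infty}^{\beta-\gamma}\le C\Lambda^\theta(t')^{1-\mu\theta}\le C\Lambda^\theta t^{1-\mu}.
\]
Moreover, $\int_0^t\int_Iy_x^2\le C\int_0^tD_I^\mu\le Ct^{1-\mu}$ by \eqref{eq:locent}. We multiply \eqref{eq:en} by the time variable, integrate, and use \eqref{eq:locent} again to find
\[
t\int_Iy_x(t)^2+\int_0^tt'\int_Iy^\beta y_{xxx}^2\dd x\dd t'\le C(1+\Lambda^\theta)t^{1-\mu}.
\]
Hence $\Lambda\le C(1+\Lambda^\theta)$, and so $\Lambda\le C$. In particular,
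\begin{equation}\label{eq:locen}
\|y(t)\|_{L^\infty}\le Ct^{-\mu/3},\qquad\int_{t/2}^t\int_Iy^\beta y_{xxx}^2\le Ct^{-\mu}.
\end{equation}

{\em Step 4:} We have $\int_Iy^\beta\le MY_I^{\beta-1}$. For $t\le t_*$, \eqref{eq:locen} and the Cauchy--Schwarz inequality yield
\[
\int_{t/2}^t\int_I|j|\le C\big(t^{1-\mu(\beta-1)/3}\,t^{-\mu}\big)^{1/2}=Ct^\nu,\qquad\nu=\frac{\gamma+3-\beta}{2(\gamma+5)}>0 .
\]
Summation over dyadic time intervals gives $\int_0^t\int_I|j|\le Ct^\nu$. Since $\frac{\mathrm d}{\mathrm dt}\int\psi y=\int\psi'j$, it follows that $\int\psi y(t_*)\le M_1+Ct_*^\nu$. By maximality, either $t_*=1$ or $Ct_*^\nu\geq M_1$. Thus $t_*\geq\tau_*$ for some $\tau_*=\tau_*(\beta,\gamma,M_0)>0$, and the assertion follows from the above bounds at $t=\tau_*$.
\end{proof}

\subsection{Oscillating initial data}

\begin{lemma}\label{lem:release}
Let $5/2\le\beta<4$, let $s$ be as in \eqref{eq:gamma}, and let $z,z_k\in\cP^\infty$. Assume that there are $M_0$ and positive numbers $\ell_k\to0$ such that
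\begin{equation}\label{eq:hyp}
\int_I(z_k+z_k^{-s})\le M_0|I|,\qquad\Big|\int_0^x(z_k-z)\Big|\le M_0\ell_k
\end{equation}
for all intervals $I\subset\R$ with $|I|\geq\ell_k$ and all $x\in\Omega$. Then, for every $\tau>0$,
\[
\limsup_{k\to\infty}W_{2\tau}(z_k,z)\le2\tau\|\cN(z)\|^2 .
\]
\end{lemma}
\begin{proof}
Let $y=y_k$ be the solution from Theorem~\ref{thm:pos} with $y(0)=z_k$. Put $Z(t,x)=\int_0^x(y(t)-z)$. This function is odd and $2$-periodic, and $Z_t=-j$. Below, $k$ is large and constants do not depend on $k$.

{\em Step 1:} Let $\ell_k^4\le t\le\tau_*$ and $r=(t/\tau_*)^{1/4}\in[\ell_k,1]$. The function $(t',x')\mapsto y(r^4t',rx')$ solves the same equation, and Lemma~\ref{lem:local} applies to it. Scaling back gives $y(t)\le C$, $\int_Iy(t)^{-s}\le Cr$, and $\int_0^t\int_I|j|\le Cr^2$ whenever $|I|=r$. Since $\Omega$ is covered by at most $2/r$ such intervals, we obtain
\begin{equation}\label{eq:scales}
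\|y(t)\|_{L^\infty}\le C,\qquad\|Z(t)\|_{L^1(\Omega)}\le Ct^{1/4},\qquad\int_Iy(t)^{-s}\le C|I|\quad\text{if }|I|\geq t^{1/4}.
\end{equation}

{\em Step 2:} By \eqref{eq:glob}, $\int_0^\infty\int_\Omega d\le C$. Hence there is $t_k\in[\ell_k^4,\ell_k^2]$ with $t_k\int_\Omega d(t_k)\le C/|\log\ell_k|$. Put $r_k=t_k^{1/4}$. The upper bound on $y$ gives $y_x^4\le Cd$, and therefore $r_k\|y_x(t_k)\|_{L^1}\to0$. Periodic functions satisfy $\|Z_x\|_{L^1}^2\le C\|Z\|_{L^1}\|Z_{xx}\|_{L^1}$, so that
\[
\|y(t_k)-z\|_{L^1}^2\le Cr_k\big(\|y_x(t_k)\|_{L^1}+\|z_x\|_{L^1}\big)\to0 .
\]

{\em Step 3:} We show that the relative entropy
\[
H(t):=\int_\Omega\big[G(y(t))-G(z)-G'(z)(y(t)-z)\big]\geq0
\]
satisfies $H(t_k)\to0$. Let $m=\min z$, and divide $\Omega$ into intervals with lengths in $[r_k,2r_k]$. Call such an interval $I$ bad if $\min_Iy(t_k)<m/4$. On a bad interval, either $y(t_k)\le m/2$ throughout, or $\int_I|y_x(t_k)|\geq m/4$. In both cases
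\[
|I|\le\frac2m\int_I|y(t_k)-z|+\frac{8r_k}m\int_I|y_x(t_k)| .
\]
By Step 2 the total length of the bad intervals tends to zero, and by \eqref{eq:scales} so does their contribution to $H(t_k)$. On the other intervals the integrand is at most $C|y(t_k)-z|$. This proves the claim.

{\em Step 4:} Let $\phi=(G'(z))_x$. For $t_k\le t\le\tau_*$, we infer from \eqref{eq:glob} that
\[
H'+c\int_\Omega d\le-\int_\Omega j\phi=\int_\Omega y_{xx}\big(\beta y^{\beta-1}y_x\phi+y^\beta\phi_x\big)\le\frac c2\int_\Omega d+C .
\]
The last step uses \eqref{eq:young}, $y\le C$, and $\beta>\gamma+1$. We integrate over the time interval of length $H(t_k)+\ell_k$ which starts at $t_k$. This produces times $t_k'\geq t_k$ with $t_k'\to0$ and $\int_\Omega d(t_k')\le C$.

Thus $y(t_k')$ is bounded in $W^{1,4}$. By \eqref{eq:scales} it converges to $z$ in distributions, hence uniformly. In particular it is bounded away from zero, so the bound on $d$ gives $y(t_k')\rightharpoonup z$ in $H^2$. We now use no control until time $t_k'$, apply Lemma~\ref{lem:short}(3) for a time $\tau$, and keep the state equal to $z$ for the remaining time $\tau-t_k'$. The last part costs at most $\tau\|\cN(z)\|^2$.
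\end{proof}

\section{Arrays of drops}\label{sec:drops}

In this section $\beta\geq5/2$. We first turn a path of separate drops into a positive state, and then construct the paths which we need.

\subsection{Regularization of contact points}

Let $p(\xi)=6\xi(1-\xi)$ on $[0,1]$, extended by zero. A \emph{drop path} is a function
\[
Q(t,x)=\sum_iA_i(t)\,q_i\Big(t,\frac{x-a_i(t)}{w_i(t)}\Big),\qquad(t,x)\in\overline{\Omega_T},
\]
with finitely many terms and $\int_\Omega Q(t)=1$ for all $t$, such that
\begin{itemize}
\item $A_i\geq0$, $w_i>0$, and $a_i$ are smooth on $[0,T]$, and the intervals $(a_i,a_i+w_i)\subset\Omega$ are disjoint at each time;
\item $q_i$ is smooth on $[0,T]\times[0,1]$ and extended by zero, and $p/2\le q_i\le2p$.
\end{itemize}
Such a function is Lipschitz continuous, and smooth on $\{Q>0\}$. Its \emph{residual} is the bounded function $F:=Q_t+\cN(Q)$ on $\{Q>0\}$, with $F:=0$ elsewhere.

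Fix a smooth function $\eta:\R\to[0,1]$ with $\eta=0$ on $(-\infty,-1]$ and $\eta=1$ on $[0,\infty)$. For real $n\geq1$ we define
\[
h_n:=e^{4-n^2},\qquad\Theta_n(\sigma):=h_ne^{-n}+\int_0^\sigma\eta\Big(\frac1n\log\frac{\sigma'}{h_n}\Big)\dd\sigma',\qquad[Q]_n:=\frac{\Theta_n(Q)}{\int_\Omega\Theta_n(Q)\dd x}.
\]
Let $L_n=[h_ne^{-n},h_n]$. Then $\Theta_n'=0$ to the left of $L_n$, and $\Theta_n'=1$ to the right of it. Direct calculation gives
\begin{equation}\label{eq:theta}
\begin{gathered}
0\le\Theta_n'\le1,\qquad|\Theta_n(\sigma)-\sigma|\le h_n,\qquad|\partial_n\Theta_n|\le Ch_n,\\
\Theta_n(\sigma)\le2\sigma\quad\text{and}\quad|\Theta_n^{(m)}(\sigma)|\le\frac Cn\sigma^{1-m}\qquad\text{for }\sigma\in L_n,\ m=2,3,4 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:reg}
Let $\beta\geq5/2$, and let $Q$ be a drop path with residual $F$. Then $[Q]_n$ is a state with values in $\cP^\infty$, the norm $\|\cN([Q(t)]_n)\|$ is bounded uniformly in $t$ and $n\geq1$, and
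\[
\limsup_{n\to\infty}W_T\big([Q(0)]_n,[Q(T)]_n\big)\le\|F\|^2_{L^2(\Omega_T)} .
\]
\end{lemma}
\begin{proof}
Constants may depend on $Q$. The function $y=\Theta_n(Q)$ is smooth and positive, and it is constant near $\{Q=0\}$, which includes $x=0,1$. Hence $[Q]_n$ is a state with values in $\cP^\infty$. By the chain rule, with $\Theta=\Theta_n$ evaluated at $Q$,
\begin{align*}
y_{xxx}&=\Theta'Q_{xxx}+3\Theta''Q_xQ_{xx}+\Theta'''Q_x^3,\\
y_{xxxx}&=\Theta'Q_{xxxx}+\Theta''(3Q_{xx}^2+4Q_xQ_{xxx})+6\Theta'''Q_x^2Q_{xx}+\Theta''''Q_x^4 .
\end{align*}
Therefore
\[
\cN(y)=\Theta'y^\beta Q_{xxxx}+\beta(\Theta')^2y^{\beta-1}Q_xQ_{xxx}+E_n,
\]
where $E_n$ vanishes unless $Q\in L_n$.

On the $i$-th drop, $Q$ and its first four $x$-derivatives are bounded by $CA_i$, and $Q\geq A_ip(\xi)/2$ with $\xi=(x-a_i)/w_i$. From \eqref{eq:theta} and $2\beta\geq5$ we get
\[
E_n^2\le Cn^{-2}A_i^8Q^{2\beta-6}\le\frac C{n^2p(\xi)} .
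\]
The quotient $p(\xi)/\min\{\xi,1-\xi\}$ lies in $[3,6]$. At a fixed time, the condition $Q\in L_n$ thus confines $\min\{\xi,1-\xi\}$ to an interval whose endpoints have ratio $8e^n$. The integral of $1/p$ over this set is at most $Cn$. Consequently $\|E_n(t)\|^2\le C/n$.

The other terms of $\cN(y)$, and $y_t=\Theta'Q_t$, are uniformly bounded, and their sum converges pointwise to $F$. Hence $y_t+\cN(y)\to F$ in $L^2(\Omega_T)$.

It remains to consider $c_n(t)=\int_\Omega y$. We have $c_n\geq\max\{h_ne^{-n},1-h_n\}\geq c$, and $c_n\to1$ uniformly. Moreover $c_n'$ is bounded and tends to $\frac{\mathrm d}{\mathrm dt}\int_\Omega Q=0$ for almost every $t$. Since $\cN(y/c_n)=c_n^{-\beta-1}\cN(y)$, the assertions follow.
\end{proof}

\subsection{Splitting and moving}

Let $z\in\cP^\infty$, $\kappa\in(0,1]$, $k\in\mathbb N$, and $\ell=1/k$. Define $0=x_0<\dots<x_k=1$ by $\int_0^{x_i}z=i\ell$, and let
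\[
P_k(z,\kappa)(x):=\sum_{i=1}^k\frac\ell{w_i}\,p\Big(\frac{x-x_{i-1}}{w_i}\Big),\qquad w_i=\kappa(x_i-x_{i-1}).
\]
This is an array of $k$ parabolic drops of mass $\ell$. Neighboring drops touch if $\kappa=1$. The uniform array is $U_k:=P_k(1,1)$.

\begin{lemma}\label{lem:split}
Let $\beta\geq5/2$, $y_0\in\cP$, and $T>0$. There exists $K_0=K_0(\beta,y_0,T)$ such that
\[
\limsup_{n\to\infty}W_T(y_0,[U_k]_n)\le K_0\qquad\text{for all even }k .
\]
\end{lemma}
\begin{proof}
We use four time intervals of length $T/4$, and \eqref{eq:tri}. On the first one we pass from $y_0$ to $1$ by Lemma~\ref{lem:short}(1).

Let $P_*(x)=2p(2x)$, a single drop on $(0,1/2)$. Since $P_*\le3<h_1e^{-1}$, we have $[P_*]_1=1$. On the second interval we take $y(t)=[P_*]_{\nu(t)}$, where $1/\nu$ decreases linearly from $1$ to $1/n$. Then $|y_t|\le C\nu^2h_\nu\le C$ by \eqref{eq:theta}, and $\|\cN(y(t))\|\le C$ by Lemma~\ref{lem:reg}. So $W_{T/4}(1,[P_*]_n)$ is bounded independently of $n$.

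Let $U_k'$ equal $0$ on $(0,1/2)$ and $2U_k$ on $(1/2,1)$. The linear interpolations in time from $P_*$ to $U_k'$, and from $U_k'$ to $U_k$, are drop paths. All their drops are parabolic, so $F=Q_t$ and $|F|\le12/T$. We apply Lemma~\ref{lem:reg} to them on the last two intervals.
\end{proof}

\begin{lemma}\label{lem:move}
Let $\beta\geq5/2$, $z\in\cP^\infty$, $\kappa\in(0,1]$, and
\[
\omega_k(T):=\limsup_{n\to\infty}W_T\big([U_k]_n,[P_k(z,\kappa)]_n\big).
\]
\begin{enumerate}
\item For fixed $k$, we have $\omega_k(T)\to0$ as $T\to\infty$.
\item Assume that $\beta<4$ or $z=1$. For fixed $T>0$, we have $\omega_k(T)\to0$ as $k\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$, and equal to $1$ near $1$. We interpolate the left endpoints $a_i$ and the widths $w_i$ of the two arrays linearly with parameter $\vartheta(t/T)$, and put $A_i=\ell/w_i$. The drops stay disjoint. The choice $q_i=p$ gives $|F|\le C(k,z,\kappa)/T$, so (1) follows from Lemma~\ref{lem:reg}. For (2) we correct the shape of the drops. Constants now depend on $\beta,z,\kappa,T$, but not on $k$.

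{\em Step 1:} Consider one drop and omit its index. Let $v(t,\xi)=a'(t)+w'(t)\xi$. Put $V=\ell$ if $z=1$, in which case $a'=0$, and $V=1$ otherwise. Then
\[
c\ell\le w\le C\ell,\qquad|w'|\le C\ell,\qquad|v|+|v_\xi|+|v_t|\le CV .
\]
Since $A'=-Aw'/w$, the residual of $Aq(t,\xi)$ with $\xi=(x-a)/w$ is
\begin{equation}\label{eq:res}
F=Aq_t+\frac AwB_\xi,\qquad B:=A^\beta w^{-3}q^\beta q_{\xi\xi\xi}-vq .
\end{equation}

{\em Step 2:} Fix $b>\max\{0,\beta-3\}$, with $b<1$ if $\beta<4$. Let
\[
\delta:=(V\ell^3)^{2/(1+2b)},\qquad\ve:=V\ell^3\delta^{-b}=\delta^{1/2}.
\]
Let $\chi(\xi)=\eta(p(\xi)/\delta-2)$. It vanishes where $p\le\delta$ and equals one where $p\geq2\delta$. We take $q=p+g$, where $g$ is the unique solution of
\[
g_{\xi\xi\xi}=A^{-\beta}w^3v\,\chi\,p^{1-\beta},\qquad g(t,0)=g(t,1)=\int_0^1g\dd\xi=0 .
\]
The function $g$ is smooth, and it vanishes for $t$ near $0$ and near $T$. From $\chi\le(p/\delta)^b$ and $b>\beta-3$ we obtain
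\[
\int_0^1p\,\big(|g_{\xi\xi\xi}|+|g_{t\xi\xi\xi}|\big)\dd\xi\le C\ve\int_0^1p^{2+b-\beta}\dd\xi\le C\ve .
\]
Let $g^0$ be the difference between $g$ and its second-order Taylor polynomial at $\xi=1/2$. Then $g^0_\xi=\int_{1/2}^\xi(\xi-\xi')g_{\xi\xi\xi}(\xi')\dd\xi'$, and $|\xi-\xi'|\le p(\xi')$ in this integral. So $|g^0|+|g^0_\xi|\le C\ve$. The three side conditions then bound the quadratic polynomial $g-g^0$ by $C\ve$. The same argument applies to $g_t$. With $\rho:=g/p$, we conclude that
\begin{equation}\label{eq:rho}
|g_\xi|+|g_t|+|\rho|+|p\rho_\xi|\le C\ve .
\end{equation}
In particular $p/2\le q\le2p$ for large $k$, and we have a drop path from $U_k$ to $P_k(z,\kappa)$.

{\em Step 3:} By the choice of $g$,
\[
B=vp(\chi-1)+vp\big[\chi\big((1+\rho)^\beta-1\big)-\rho\big].
\]
We have $|p\chi_\xi|\le C\mathbf 1_{\{p\le2\delta\}}$. Hence \eqref{eq:res}, \eqref{eq:rho}, and $V\geq\ell$ give $|F|\le C(V/\ell)(\mathbf 1_{\{p\le2\delta\}}+\ve)$. The widths add up to at most one, so Lemma~\ref{lem:reg} yields
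\[
\omega_k(T)\le C(V/\ell)^2\delta .
\]
If $V=\ell$, this is $C\delta\to0$. If $V=1$, it equals $C\ell^{6/(1+2b)-2}$, which tends to zero because $b<1$.
\end{proof}

\section{Reachable profiles for $\beta\geq5/2$}\label{sec:main}

We can now combine the three stages.

\begin{thm}\label{thm:main}
Let $5/2\le\beta<4$, $y_0\in\cP$, and $T>0$. There exists $K=K(\beta,y_0,T)<\infty$ such that $\cR_T(y_0,K)=\cP$. That is, for every $z\in\cP$ there are a control $u\in L^2(H^1_0)$ and a strictly positive solution $y\in L^2(H^4)\cap H^1(L^2)$ of \eqref{eq:tf} with
\[
y(0)=y_0,\qquad y(T)=z,\qquad\int_0^T\!\!\int_\Omega|u_x|^2\dd x\dd t\le K .
\]
\end{thm}
\begin{proof}
Let $K_0=K_0(\beta,y_0,T/2)$ be the constant from Lemma~\ref{lem:split}, and let $z\in\cP$.

{\em Step 1:} By Lemma~\ref{lem:short}(2), there are $\tau'<T/4$ and $\hat z\in\cP^\infty$ with $W_{\tau'}(\hat z,z)\le1$. Choose $\tau<T/8$ with $2\tau\|\cN(\hat z)\|^2\le1$, and put $T'=T/2-2\tau-\tau'>0$. We abbreviate $P_k=P_k(\hat z,1)$. By Lemmas~\ref{lem:split} and~\ref{lem:move}(2), for every large even $k$ and all $n$ beyond a bound which depends on $k$,
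\begin{equation}\label{eq:two}
W_{T/2}(y_0,[U_k]_n)\le K_0+1,\qquad W_{T'}([U_k]_n,[P_k]_n)\le1 .
\end{equation}

{\em Step 2:} We check \eqref{eq:hyp} with $\ell_k=\ell=1/k$. The drops of $P_k$ fill the cells $I_i=(x_{i-1},x_i)$, and their amplitudes $\ell/|I_i|$ lie between $\min\hat z$ and $\max\hat z$. Since $s<1$, the function $p^{-s}$ is integrable. Moreover $P_k$ and $\hat z$ have mass $\ell$ on each cell. Hence
\begin{equation}\label{eq:cell}
\int_{I_i}(P_k+P_k^{-s})\le C(\hat z)\ell,\qquad\Big|\int_0^x(P_k-\hat z)\Big|\le\ell .
\end{equation}
Fix $k$ and let $n\to\infty$. Then $[P_k]_n\to P_k$ uniformly. Where $P_k\geq2h_n$, we have $\Theta_n(P_k)\geq P_k/2$. The rest of $\Omega$ has measure at most $Ch_n$, and the integral of $\Theta_n(P_k)^{-s}$ over it is at most $Ch_n^{1-s}e^{ns}\to0$.

So we may choose $n=n(k)$ such that \eqref{eq:two} holds, and such that $z_k:=[P_k]_n$ satisfies \eqref{eq:cell} with both right-hand sides multiplied by $4$. An interval with $|I|\geq\ell$ meets at most $C(\hat z)|I|/\ell$ cells. Therefore \eqref{eq:hyp} holds for $z_k$ and $\hat z$, with $M_0$ independent of $k$.

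{\em Step 3:} Lemma~\ref{lem:release} gives $W_{2\tau}(z_k,\hat z)\le2$ for large even $k$. By \eqref{eq:tri}, $W_T(y_0,z)\le K_0+5$. The theorem follows with $K=K_0+6$, which does not depend on $z$.
\end{proof}

The restriction $\beta<4$ entered through \eqref{eq:gamma} and Lemma~\ref{lem:move}(2). Without it, and without Theorem~\ref{thm:pos}, we still obtain the following.

\begin{thm}\label{thm:all}
Let $\beta\geq5/2$, $y_0\in\cP$, and $T>0$. There exists $K=K(\beta,y_0,T)<\infty$ such that:
\begin{enumerate}
\item The set $\cR_T(y_0,K)$ is unbounded in $L^r(\Omega)$ for every $r>1$.
\item The set $\bigcup_{T'>0}\cR_{T'}(y_0,K)$ is weakly dense in the probability measures on $\overline\Omega$. If $\beta<4$, then so is $\cR_T(y_0,K)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $K=K_0(\beta,y_0,T/2)+1$. By Lemmas~\ref{lem:split} and~\ref{lem:move}(2), the set $\cR_T(y_0,K)$ contains $[P_k(1,\kappa)]_n$ if the even number $k$, and then $n$, are large. The uniform limit $P_k(1,\kappa)$ has mass one on a set of measure $\kappa$, so its $L^r$ norm is at least $\kappa^{1/r-1}$. Letting $\kappa\to0$ proves (1).

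For $z\in\cP^\infty$, Lemma~\ref{lem:move}(1) shows in the same way that $[P_k(z,1)]_n$ is reached in some time with cost at most $K$. If $\beta<4$ and $k$ is large, the time $T$ suffices by Lemma~\ref{lem:move}(2). Since $P_k(z,1)$ converges weakly to $z$, and $\cP^\infty$ is weakly dense in the probability measures, (2) follows.
\end{proof}

\section{An a priori bound for $\beta\le23/10$}\label{sec:rigid}

For a weaker degeneracy there is an estimate which needs no lower bound on $y$. Let
\[
a:=\frac{\beta-1}2,\qquad\cF[y]:=\int_\Omega y^ay_x^2,\qquad\Pi:=-2y^ay_{xx}-ay^{a-1}y_x^2,\qquad\cD[y]:=-\int_\Omega y^\beta y_{xxx}\Pi_x .
\]
The function $\Pi$ is the variational derivative of $\cF$. Hence every state satisfies, for almost all $t$,
\begin{equation}\label{eq:F}
\frac{\mathrm d}{\mathrm dt}\cF[y]=-\cD[y]+\int_\Omega\Pi u_x .
\end{equation}
The exponent $a$ is chosen so that $\cD$ controls $\Pi$ in $L^2$.

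\begin{lemma}\label{lem:diss}
Let $1<\beta\le23/10$. There is $C=C(\beta)$ such that all positive, even, $2$-periodic $y$ of class $H^3$ satisfy
\[
\int_\Omega y^{3a-3}y_x^6\le C\cD[y],\qquad\|\Pi\|^2\le C\cD[y]^{2/3}.
\]
\end{lemma}
\begin{proof}
We have $0<a\le13/20$. Write $\langle f\rangle=\int_\Omega y^{3a+3}f$ and
\[
m=\frac{2-3a}5,\qquad e_1=\frac{y_x^3}{y^3},\qquad e_2=\frac{y_xy_{xx}}{y^2}-me_1,\qquad e_3=\frac{y_{xxx}}y .
\]

{\em Step 1:} The derivatives of $y^{3a-2}y_x^5$ and $y^{3a-1}y_x^3y_{xx}$ have integral zero. This gives
\begin{equation}\label{eq:ids}
\langle e_1e_2\rangle=0,\qquad\big\langle m(1-2m)e_1^2+3e_2^2+e_1e_3\big\rangle=0 .
\end{equation}
By definition,
\[
\cD=\big\langle2e_3^2+4ae_2e_3+a(4m+a-1)e_1e_3\big\rangle .
\]
We add $2a^2/3$ times the second identity in \eqref{eq:ids} and use the first one. With $\tilde e=e_3+ae_2$, the result is
\[
\cD=\Big\langle2\tilde e^2+\frac{a(9-11a)}{15}\,\tilde ee_1+\frac{2a^2(2-3a)(1+6a)}{75}\,e_1^2\Big\rangle .
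\]
This quadratic form is positive definite if
\[
(9-11a)^2<48(2-3a)(1+6a).
\]
The inequality reads $81<96$ for $a=0$, and $3.4225<11.76$ for $a=13/20$. Its left-hand side is convex and its right-hand side is concave, so it holds in between. Thus $\langle\tilde e^2+e_1^2\rangle\le C\cD$. Since $\langle e_1e_3\rangle=\langle e_1\tilde e\rangle$, \eqref{eq:ids} now also bounds $\langle e_2^2\rangle$. With $|e|^2=e_1^2+e_2^2+e_3^2$ we arrive at $\langle|e|^2\rangle\le C\cD$, which contains the first assertion.

{\em Step 2:} Integration by parts gives
\[
\int_\Omega y^{2a}y_{xx}^2=-\int_\Omega y^{2a+2}\,\frac{y_x}y\,\big(e_3+2a(e_2+me_1)\big).
\]
Because $|y_x/y|\le|e|^{1/3}$, H\"older's inequality yields
\[
\|\Pi\|^2\le C\int_\Omega\big(y^{2a}y_{xx}^2+y^{2a-2}y_x^4\big)\le C\int_\Omega\big(y^{3a+3}|e|^2\big)^{2/3}\le C\cD^{2/3}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:rigid}
Let $1<\beta\le23/10$. There is $C=C(\beta)$ such that every state, on any time interval $[0,T]$, satisfies
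\[
\sup_{0\le t\le T}\cF[y(t)]\le\cF[y(0)]+C\big(1+\|u_x\|^2_{L^2(\Omega_T)}\big).
\]
In particular, $\bigcup_{T>0}\cR_T(y_0,K)$ is relatively compact in $C(\overline\Omega)$ for all $y_0\in\cP$ and $K>0$.
\end{thm}
\begin{proof}
Suppose first that $\cD[y(t)]\le1$. By Lemma~\ref{lem:diss}, $(y^{(a+1)/2})_x$ is bounded in $L^6$. As the mass is one, $y(t)$ is bounded, and hence $\cF[y(t)]=\int_\Omega y\cdot y^{a-1}y_x^2\le C_1(\beta)$.

At times when $\cF[y(t)]>C_1$, we therefore have $\cD>1$ and $\|\Pi\|^2\le C\cD$. Then \eqref{eq:F} and Young's inequality give $\frac{\mathrm d}{\mathrm dt}\cF[y]\le C\|u_x(t)\|^2$. Integrating the derivative of $(\cF[y]-C_1)^+$ proves the estimate. Together with the mass it bounds $y^{1+a/2}$ in $H^1(\Omega)$, and compactness follows from the Arzel\`a--Ascoli theorem.
\end{proof}

\end{document}
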